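\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the asymptotic normality of design-invariant\\ martingale posteriors: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A martingale posterior for regression is generated by imputing future covariates and responses. Sun and Fong (2026) constructed one whose mean and covariance do not depend on the law of the imputed covariates, and proved that it is asymptotically normal using limit theory for martingale arrays. We give a short, self-contained proof of their theorem. Once the imputed covariates are fixed, a posterior draw is a sum of standardized scores with deterministic weights, and a single telescoping sum compares its characteristic function with that of a Gaussian. No martingale central limit theorem, truncation or maximal inequality is invoked. One argument covers both sets of hypotheses of the original theorem and its fixed-design version. It also removes the fourth moment condition on the design, and allows Gaussian designs in logistic and Poisson regression.
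\end{abstract}

\section{Introduction}

\subsection{Martingale posteriors for regression}
In predictive resampling, unobserved data are simulated one at a time and an estimate is updated after each draw. The law of the limiting estimate is the martingale posterior \citep{fong2023}. Parametric versions use a plug-in predictive and a score-based update \citep{holmes2023,fongyiu2026}. In regression, one must also choose a distribution $P_X$ for the future covariates. \citet{sun2026} proposed an update for which this choice affects neither the posterior mean nor the posterior covariance, a property they call weak design invariance. Their main asymptotic result, Theorem 2 of that paper, shows that the posterior is Gaussian in the large-sample limit.

Their proof truncates an infinite martingale array and verifies a conditional Lyapunov condition in two separate cases, one of which uses Doob's maximal inequality. It then transfers a variance condition between two filtrations by \citet[Proposition 6.16]{hausler2015}, applies a martingale central limit theorem, and removes the truncation. The closest later result that we know is due to \citet{agnoletto2026}, who study a recursive least squares update with a bounded fixed design. They write the posterior draw as a weighted series of independent errors and apply the Lindeberg--Feller theorem. Independence is not available in the generality of \citet{sun2026}: in logistic or Poisson regression, the law of each standardized score depends on the earlier ones.

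In this paper, we prove the full theorem by a direct estimate of the characteristic function. Beyond elementary inequalities and Taylor's formula, we use only the strong law of large numbers, bounded convergence, the convergence of $L^2$-bounded martingales and L\'evy's continuity theorem. Weak design invariance is reproved along the way, so no result of \citet{sun2026} is assumed.

\subsection{Setup}
Let $\{P_Y(\cdot\mid t):t\in\mathbb R\}$ be a probability kernel with density $p_Y(y\mid t)$ and score $r(y\mid t)=\partial_t\log p_Y(y\mid t)$. The score is assumed to have mean zero under $P_Y(\cdot\mid t)$. Its variance and kurtosis are
\[
w(t)=\int r(y\mid t)^2\,P_Y(dy\mid t),\qquad k(t)=w(t)^{-2}\int r(y\mid t)^4\,P_Y(dy\mid t),
\]
and we assume $0<w(t)<\infty$ throughout. We write $\|\cdot\|$ for the Euclidean and spectral norms.

The first $n$ real observations enter only through an initial estimate $\beta_n\in\mathbb R^p$ and a positive definite matrix $\I_n$. In \citet{sun2026}, $\I_n$ is a regularized Fisher information at $\beta_n$, but its form will not matter. The law of the real data sequence is $P^{*\infty}$. All other probabilities and expectations are taken with the real data held fixed.

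The update of \citet{sun2026} starts from $\beta_{n0}=\beta_n$ and $\I_{n0}=\I_n$. At step $j\ge1$, draw $X_j\sim P_X$ independently of the past, put $t_j=\beta_{n,j-1}^\top X_j$, and draw $Y_j\sim P_Y(\cdot\mid t_j)$. With $w_j=w(\beta_n^\top X_j)$ and $q_j=1+w_jX_j^\top\I_{n,j-1}^{-1}X_j$, set
\begin{equation}\label{eq:update}
\I_{nj}=\I_{n,j-1}+w_jX_jX_j^\top,\qquad
\beta_{nj}=\beta_{n,j-1}+\left\{\frac{w_jq_j}{w(t_j)}\right\}^{1/2}\I_{nj}^{-1}X_j\,r(Y_j\mid t_j).
\end{equation}
We suppress the index $n$ in auxiliary quantities such as $t_j$, $w_j$ and $Y_j$. Since only the law of the process for each $n$ is of interest, we use the same design sequence $\X=(X_j)_{j\ge1}$ for all $n$.

\section{Weak design invariance and asymptotic normality}

\subsection{Gaussian example}
We begin with a case in which the posterior can be computed, as it suggests the general proof.

\begin{example}\label{ex:gauss}
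Let $P_Y(\cdot\mid t)=\mathcal N(t,1)$. Given $\X$, the increments in \eqref{eq:update} are $v_j\xi_j$, where the $\xi_j$ are independent standard normal variables and the $v_j$ are fixed vectors with $v_jv_j^\top=\I_{n,j-1}^{-1}-\I_{nj}^{-1}$; see Lemma \ref{lem:increment}. If $\I_{nj}^{-1}\to0$ as $j\to\infty$, the law of the limit after $j$ responses have been imputed is therefore exactly $\mathcal N(\beta_{nj},\I_{nj}^{-1})$, as in \citet[Theorem 3]{agnoletto2026}. In particular, the characteristic function of this Gaussian is a martingale in $j$.
\end{example}

For a general model, we follow the same sequence of Gaussians. It starts at $\mathcal N(\beta_n,\I_n^{-1})$ and ends in a point mass at the posterior draw. Its characteristic function need not be a martingale, but we will show that the total drift is small.

\subsection{Main results}
The first result is Theorem 1 of \citet{sun2026}, without the requirement that $w$ be continuous.

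\begin{assumption}\label{as:design}
For $X\sim P_X$, we have $E(\|X\|^2)<\infty$ and $E(XX^\top)\succ0$.
\end{assumption}

\begin{theorem}[Weak design invariance]\label{thm:invariance}
For each $n$, the sequence $(\beta_{nj})_{j\ge0}$ is an $L^2$-bounded martingale in the filtration of the imputed pairs. It converges almost surely to a limit $\beta_{n\infty}$ with mean $\beta_n$. Under Assumption \ref{as:design}, $\Cov(\beta_{n\infty})=\I_n^{-1}$.
\end{theorem}

For asymptotic normality, we need one assumption on the initial values and one that links the model to the design.

\begin{assumption}\label{as:initial}
For $P^{*\infty}$-almost every data sequence, each $\I_n$ is positive definite, the sequence $(\beta_n)$ is bounded, and $n^{-1}\I_n\to\I$ for some $\I\succ0$.
\end{assumption}

\begin{assumption}\label{as:envelope}
The functions $w$ and $k$ are finite and continuous, and for each $R>0$ the function
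\[
G_R(x)=\|x\|^2\,\max_{|t|\le R\|x\|}w(t)\,\max_{|t|\le R\|x\|}k(t)
\]
is $P_X$-integrable.
\end{assumption}

\begin{theorem}[Asymptotic normality]\label{thm:normal}
Under Assumptions \ref{as:design}--\ref{as:envelope}, for $P^{*\infty}$-almost every data sequence,
\[
n^{1/2}(\beta_{n\infty}-\beta_n)\to\mathcal N(0,\I^{-1})\quad\text{in distribution}
\]
as $n\to\infty$. The convergence also holds conditionally on $\X$, for almost every $\X$.
\end{theorem}

This contains Theorem 2 of \citet{sun2026}. That theorem assumes Assumption \ref{as:design}, Assumption \ref{as:initial} with $(\beta_n)$ convergent, and one of the following:
\begin{enumerate}
\item[(i)] $w$ and $k$ are positive finite constants, and $E(\|X\|^4)<\infty$;
\item[(ii)] $w$ and $k$ are positive continuous functions, and $P_X$ has compact support.
\end{enumerate}
In case (i), $G_R(x)$ is a constant multiple of $\|x\|^2$, so Assumption \ref{as:envelope} holds even without the fourth moment. In case (ii), $G_R$ is bounded on the support of $P_X$, so it holds again.

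\begin{remark}
In logistic regression, $w(t)\le1/4$ and $k(t)=e^t+e^{-t}-1$. In Poisson regression with a log link, $w(t)=e^t$ and $k(t)=3+e^{-t}$. For both models, $G_R(x)\le4\|x\|^2e^{2R\|x\|}$. Theorem \ref{thm:normal} thus applies to them with $P_X=\mathcal N(0,\kappa^2I_p)$, the default design suggested by \citet{sun2026}, although neither (i) nor (ii) holds.
\end{remark}

\subsection{Method of proof}
We condition on the whole design at the outset. The conditional variance of each increment is then deterministic, and these variances sum exactly to $\I_n^{-1}$, so there is no variance condition to verify. Each step contributes a drift of at most its own variance times a small number that does not depend on $j$, so the infinite sum can be bounded directly. Finally, because the weights are deterministic, the kurtosis only has to be controlled one step at a time, and Chebyshev's inequality is enough for this.

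The ingredients have the following origins. The covariance identity in Lemma \ref{lem:increment} is due to \citet[Lemma C.1]{sun2026}, who obtain it from the formula of \citet{sherman1950}. Their proof also bounds the information from below by the strong law. In their Appendix E, they observe that a fixed design makes the variance condition trivial, but they keep the rest of the array argument and do not deduce the random-design theorem from it. The weighted series given the design appears, with independent errors, in \citet{agnoletto2026}. The telescoping comparison with a Gaussian is the method of \citet{lindeberg1922}, whose use for martingales goes back to L\'evy; see \citet[Section 35]{billingsley1995} for a version with characteristic functions, and \citet{bolthausen1982} and \citet{rollin2017} for the case of constant total conditional variance. Reducing normality to the smallness of the largest weight is familiar from \citet{hajek1967}. Our contribution is to combine these ideas into a direct proof for the update \eqref{eq:update}.

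\begin{thebibliography}{99}

\bibitem[Agnoletto et~al.(2026)]{agnoletto2026}
Agnoletto, D., Rigon, T., and Dunson, D.~B. (2026). Martingale posteriors for flexible regression via recursive least squares. \emph{arXiv:2611.14719}.

\bibitem[Billingsley(1995)]{billingsley1995}
Billingsley, P. (1995). \emph{Probability and Measure}. Wiley, third edition.

\bibitem[Bolthausen(1982)]{bolthausen1982}
Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Annals of Probability}, 10:672--688.

\bibitem[Fong et~al.(2023)]{fong2023}
Fong, E., Holmes, C., and Walker, S.~G. (2023). Martingale posterior distributions. \emph{Journal of the Royal Statistical Society Series B}, 85(5):1357--1391.

\bibitem[Fong and Yiu(2026)]{fongyiu2026}
Fong, E. and Yiu, A. (2026). Asymptotics for a class of parametric martingale posteriors. \emph{Biometrika}, 113(2):asag007.

\bibitem[H\'ajek and \v{S}id\'ak(1967)]{hajek1967}
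H\'ajek, J. and \v{S}id\'ak, Z. (1967). \emph{Theory of Rank Tests}. Academic Press.

\bibitem[H\"ausler and Luschgy(2015)]{hausler2015}
H\"ausler, E. and Luschgy, H. (2015). \emph{Stable Convergence and Stable Limit Theorems}. Springer.

\bibitem[Holmes and Walker(2023)]{holmes2023}
Holmes, C.~C. and Walker, S.~G. (2023). Statistical inference with exchangeability and martingales. \emph{Philosophical Transactions of the Royal Society A}, 381(2247):20220143.

\bibitem[Lindeberg(1922)]{lindeberg1922}
Lindeberg, J.~W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift}, 15:211--225.

\bibitem[R\"ollin(2017)]{rollin2017}
R\"ollin, A. (2017). On quantitative bounds in the mean martingale central limit theorem. \emph{arXiv:1710.09115}.

\bibitem[Sherman and Morrison(1950)]{sherman1950}
Sherman, J. and Morrison, W.~J. (1950). Adjustment of an inverse matrix corresponding to a change in one element of a given matrix. \emph{Annals of Mathematical Statistics}, 21(1):124--127.

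\bibitem[Sun and Fong(2026)]{sun2026}
Sun, W. and Fong, E. (2026). On the design distribution for predictive Bayesian regression. \emph{arXiv:2606.14544}.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section*{Summary of Appendix}
Sections \ref{app:invariance} and \ref{app:normal} prove Theorems \ref{thm:invariance} and \ref{thm:normal}. Section \ref{app:fixed} records what the second proof gives for a deterministic design.

\section{Proof of Theorem \ref{thm:invariance}}\label{app:invariance}
Each covariate is drawn independently of the past, so the law of the process is unchanged if all of $\X$ is drawn first and the responses afterwards. Let $E_j$ denote expectation given $\X$ and $Y_1,\dots,Y_{j-1}$, and put
\[
C_j=\I_{nj}^{-1},\qquad v_j=(w_jq_j)^{1/2}\,C_jX_j,\qquad \xi_j=w(t_j)^{-1/2}\,r(Y_j\mid t_j).
\]
Then $C_j$ and $v_j$ are functions of $\X$ alone, and
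\begin{equation}\label{eq:scores}
\beta_{nj}-\beta_{n,j-1}=v_j\xi_j,\qquad E_j(\xi_j)=0,\quad E_j(\xi_j^2)=1,\quad E_j(\xi_j^4)=k(t_j).
\end{equation}

\begin{lemma}[Weights]\label{lem:increment}
For $j\ge1$, we have $v_jv_j^\top=w_j\,C_{j-1}X_jX_j^\top C_j=C_{j-1}-C_j$.
\end{lemma}
\begin{proof}
By \eqref{eq:update}, $\I_{nj}C_{j-1}X_j=q_jX_j$. Thus $C_{j-1}X_j=q_jC_jX_j$, which gives the first equality. The middle expression is $C_{j-1}(\I_{nj}-\I_{n,j-1})C_j$, which gives the second.
\end{proof}

\begin{lemma}[Growth of information]\label{lem:growth}
Let $h:\mathbb R^p\to(0,1]$ be measurable, and let $\lambda_j$ be the smallest eigenvalue of $\sum_{l=1}^jh(X_l)X_lX_l^\top$. Under Assumption \ref{as:design}, $\lambda_j/j$ has a positive limit almost surely.
\end{lemma}
\begin{proof}
The matrix $E\{h(X)XX^\top\}$ is finite because $h\le1$, and positive definite because $h>0$. Apply the strong law of large numbers.
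\end{proof}

We now prove the theorem. By \eqref{eq:scores}, the increments are orthogonal given $\X$, so Lemma \ref{lem:increment} yields
\begin{equation}\label{eq:cov}
E\{(\beta_{nj}-\beta_n)(\beta_{nj}-\beta_n)^\top\mid\X\}=C_0-C_j\preceq C_0=\I_n^{-1}.
\end{equation}
Hence $(\beta_{nj})_{j\ge0}$ is an $L^2$-bounded martingale given $\X$. By the tower property, it is also one in the filtration of the imputed pairs. It therefore converges almost surely and in $L^2$, and its limit has mean $\beta_n$. Under Assumption \ref{as:design}, Lemma \ref{lem:growth} with $h(x)=\min\{1,w(\beta_n^\top x)\}$ gives $\I_{nj}\succeq\lambda_jI_p$ with $\lambda_j\to\infty$, so $C_j\to0$ almost surely. Taking expectations in \eqref{eq:cov} and using bounded convergence gives $\Cov(\beta_{n\infty})=\I_n^{-1}$. \qed

\section{Proof of Theorem \ref{thm:normal}}\label{app:normal}

\subsection{General lemma}
\begin{lemma}\label{lem:taylor}
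If $E(\xi)=0$, $E(\xi^2)=1$ and $E(\xi^4)=K<\infty$, then for all real $a$,
\[
\big|E(e^{\ii a\xi})-e^{-a^2/2}\big|\le a^2\min\big(1,|a|K^{1/2}\big).
\]
\end{lemma}
\begin{proof}
Let $Z\sim\mathcal N(0,1)$ and $g(a)=E(e^{\ii a\xi})-E(e^{\ii aZ})$. Then $g(0)=g'(0)=g''(0)=0$ and $|g''|\le2$. By the Cauchy--Schwarz inequality and $K\ge1$,
\[
|g'''|\le E|\xi|^3+E|Z|^3\le K^{1/2}+3^{1/2}\le3K^{1/2}.
\]
Taylor's formula gives both $|g(a)|\le a^2$ and $|g(a)|\le|a|^3K^{1/2}/2$.
\end{proof}

\subsection{Fixing the data and the design}
Fix a data sequence as in Assumption \ref{as:initial}. Choose $c>0$ and $R<\infty$ such that $\I_n\succeq cnI_p$ and $\|\beta_n\|+1\le R$ for all $n$. Define $\lambda_j$ as in Lemma \ref{lem:growth}, with $\lambda_0=0$ and
\[
h(x)=\min\Big\{1,\ \min_{|t|\le R\|x\|}w(t)\Big\},
\]
which is positive because $w$ is positive and continuous. The numbers $\lambda_j$ do not depend on $n$. Since $w_j\ge h(X_j)$, we have
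\begin{equation}\label{eq:norm}
\|C_j\|\le(cn+\lambda_j)^{-1}\qquad(n\ge1,\ j\ge0).
\end{equation}

As $G_R$ is integrable, the strong law gives $G_R(X_j)/j\to0$ almost surely. Together with Lemma \ref{lem:growth}, this shows that almost every design satisfies
\begin{equation}\label{eq:good}
\lambda_j\to\infty,\qquad G_R(X_j)/\lambda_j\to0\qquad(j\to\infty).
\end{equation}
Fix such a design. Then
\[
\varepsilon_n:=\sup_{j\ge1}\frac{G_R(X_j)}{cn+\lambda_j}\to0\qquad(n\to\infty),
\]
because the terms with large $j$ are small uniformly in $n$ by \eqref{eq:good}, and each of the finitely many others tends to zero.

\subsection{Characteristic function}
In this subsection, expectations and probabilities are conditional on the fixed design. Fix $u\in\mathbb R^p$ and let $a_j=n^{1/2}u^\top v_j$. These numbers are deterministic, and Lemma \ref{lem:increment} gives
\begin{equation}\label{eq:total}
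a_j^2=n\,u^\top(C_{j-1}-C_j)u,\qquad\sum_{j\ge1}a_j^2\le n\,u^\top C_0u\le\|u\|^2/c.
\end{equation}

Consider a single step $j$. On the event $\|\beta_{n,j-1}-\beta_n\|\le1$, both $|t_j|$ and $|\beta_n^\top X_j|$ are at most $R\|X_j\|$. The first equality of Lemma \ref{lem:increment} and \eqref{eq:norm} then give
\[
a_j^2\,k(t_j)\le n\|u\|^2\,\|C_{j-1}\|\,\|C_j\|\,G_R(X_j)\le\|u\|^2\varepsilon_n/c.
\]
By Chebyshev's inequality and \eqref{eq:cov}, this event fails with probability at most $\tr(C_0)\le p/(cn)$. We apply Lemma \ref{lem:taylor} under $E_j$, using the second term of the minimum on the event and the first term off it, and obtain
\begin{equation}\label{eq:step}
E\big|E_j(e^{\ii a_j\xi_j})-e^{-a_j^2/2}\big|\le a_j^2\,\delta_n,\qquad\delta_n:=\|u\|\Big(\frac{\varepsilon_n}{c}\Big)^{1/2}+\frac{p}{cn}.
\end{equation}

We now sum over the steps. As suggested by Example \ref{ex:gauss}, let
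\[
M_j=\exp\Big\{\ii n^{1/2}u^\top(\beta_{nj}-\beta_n)-\frac n2\,u^\top C_ju\Big\}.
\]
By \eqref{eq:scores} and \eqref{eq:total},
\[
M_j-M_{j-1}=\exp\Big\{\ii n^{1/2}u^\top(\beta_{n,j-1}-\beta_n)-\frac n2\,u^\top C_ju\Big\}\,\big(e^{\ii a_j\xi_j}-e^{-a_j^2/2}\big).
\]
The first factor has modulus at most one and is determined by $\X$ and $Y_1,\dots,Y_{j-1}$. Thus \eqref{eq:step} gives $|E(M_j-M_{j-1})|\le a_j^2\delta_n$, and summing with \eqref{eq:total} gives $|E(M_N)-M_0|\le\|u\|^2\delta_n/c$ for every $N$. As $N\to\infty$, we have $\beta_{nN}\to\beta_{n\infty}$ almost surely, and $C_N\to0$ by \eqref{eq:norm} and \eqref{eq:good}. Since $|M_N|\le1$, it follows that
\begin{equation}\label{eq:final}
\Big|E\big[\exp\{\ii n^{1/2}u^\top(\beta_{n\infty}-\beta_n)\}\mid\X\big]-\exp\Big(-\frac n2\,u^\top\I_n^{-1}u\Big)\Big|\le\frac{\|u\|^2}{c}\,\delta_n.
\end{equation}

Finally, $\delta_n\to0$ and $n\I_n^{-1}\to\I^{-1}$. For every design satisfying \eqref{eq:good} and every $u$, the conditional characteristic function in \eqref{eq:final} therefore converges to $\exp(-u^\top\I^{-1}u/2)$. By bounded convergence, so does its average over $\X$. L\'evy's continuity theorem now gives both the conditional and the unconditional statement. \qed

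\section{Fixed-design case}\label{app:fixed}
The proof of the conditional statement used the design only through \eqref{eq:good}, so it applies to any deterministic sequence with that property. Suppose that Assumption \ref{as:initial} holds and that $N^{-1}\sum_{j=1}^NX_jX_j^\top$ has a positive definite limit. Suppose also that either $w$ and $k$ are finite constants, or they are finite and continuous and the design is bounded.

In both cases, $\inf_jh(X_j)>0$, so $\liminf_j\lambda_j/j>0$. Moreover, $G_R(X_j)$ is at most a constant multiple of $\|X_j\|^2$, which is $o(j)$ because $N^{-1}\sum_{j=1}^N\|X_j\|^2$ converges. Hence \eqref{eq:good} holds. This recovers the fixed-design asymptotic normality result of \citet[Appendix E]{sun2026}, without their condition on the averaged fourth powers of the design.

\end{document}
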